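# The Exact Limit of Small Linear Programs for Trip-Vehicle Assignment in Ride-Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the RIDE-SHARING ASSIGNMENT PROBLEM, $m$ vehicles must serve $n\le mk$ requests in a metric space, at most $k$ per vehicle, with minimum total travel distance. For $n=mk$ and general $k$, Zhao, Xiao, and Su (2026) lowered the approximation ratio from $2k-1$ to $\mathcal O(\sqrt k)$. We show that $2k-1$ is exactly the limit of small linear programming relaxations. A relaxation may use arbitrary auxiliary variables, but its constraints must not depend on the distances.

A polynomial-size relaxation has integrality gap at most $2k-1$. For every fixed $k\ge2$ and $\varepsilon>0$, gap $(1-\varepsilon)(2k-1)$ requires $2^{n^{\Omega(1)}}$ inequalities, and gap $(1-\varepsilon)k$ requires $2^{\Omega(n)}$. These bounds need no complexity assumption and hold for both $n=mk$ and $n<mk$. With at least $k/\varepsilon$ empty seats, the second bound persists when one may also use the value of the exponential-size cut relaxation.

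## Introduction

A ride-sharing platform repeatedly decides which passengers travel together and which vehicle carries them. A widely used method lists the candidate trips and selects among them by integer programming (Alonso-Mora et al. 2017). The corresponding linear program (LP) is nearly tight in experiments (Martínez Mori and Samaranayake 2021). This raises the question of what LPs of manageable size can guarantee in the worst case.

We answer this question for the RIDE-SHARING ASSIGNMENT PROBLEM (RSAP) of Bei and Zhang (2018). The input is a metric on $m$ vehicle locations and on the origins $s_i$ and destinations $t_i$ of $n\le mk$ requests. A solution obeys three rules:

- Every request is assigned to one vehicle, and no vehicle receives more than $k$ requests.
- A vehicle starts at its own location and need not return.
- A vehicle visits the origin of each of its requests before the destination.

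The cost of a solution is the total length of its routes.

A transportation problem gives approximation ratio $2k-1$ (Luo and Spieksma 2020, 2022). Zhao, Xiao, and Su (2026) improved on this with three algorithms. For $n=mk$, their ALG.1 and ALG.2 have ratios $\mathcal O(\sqrt k)$ and $\mathcal O(\sqrt{n/k})$. Both use the primal-dual method of Goemans and Williamson (1995), which rests on exponentially many cut constraints. For $n<mk$, their ALG.3 has ratio $\mathcal O(\sqrt k\log\max\{n,m\})$. It needs a subroutine that they found hard to implement, and they ask for simpler components.

A natural way to strengthen and simplify these results would be to prove them by rounding a compact LP. We show that no compact LP improves even the constant in $2k-1$.

### Related Work

For $k=2$ and $n=2m$, Bei and Zhang (2018) obtained ratio 2.5, and Luo and Spieksma (2020) obtained ratio 2. Luo et al. (2022) proved ratio $\mathcal O(\sqrt k)$ when $n=mk$ and $k$ is a power of 2. Zhao and Xiao (2026b) recently gave a constant-factor approximation for the airport and railway problem, the subroutine responsible for the logarithm in ALG.3. Zhao and Xiao (2026a) proved conditional hardness results for the related dial-a-ride problem.

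The closest LP lower bound we know for ride-sharing is due to Martínez Mori and Samaranayake (2021). They showed that one particular relaxation, the request-trip-vehicle (RTV) LP, has gap at least $2k/(k+1)$.

Lower bounds against all LPs of a given size rest on the factorization method of Yannakakis (1991), extended to approximation by Braun et al. (2015). Rothvoß (2017) proved that the perfect matching polytope needs exponentially many inequalities. Braun and Pokutta (2015) extended this to odd-cut inequalities weakened by any constant factor, and a recent preprint does the same for semidefinite programs (OpenAI 2026). These results concern parity. For the RSAP we must handle divisibility by an arbitrary $k$, and we must locate a finite threshold.

We borrow two ideas from this literature. The first is to hide a small gadget among many copies, so that a small factorization hardly notices it (Razborov 1992; Bar-Yossef et al. 2004; Rothvoß 2017; Braun and Pokutta 2015). The second, due to Rothvoß, is to recombine two inputs of a rectangle and to compare them with an input that has many more crossings. We add a system of weights on individual routes, and an argument for vehicles too scarce to be copied. The latter raises the bound from $k$ to $2k-1$.

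### Our Contributions

Throughout, $k\ge2$, $0<\varepsilon<1$, $M=\lfloor n/k\rfloor$, and $C$ is a sufficiently large absolute constant. The constraints of a relaxation may depend on $m,n,k$, but not on the metric.

1. **The threshold is $2k-1$.** A polynomial-size relaxation has gap at most $2k-1$ (Theorem 1). If $M\ge(k/\varepsilon)^C$, every relaxation with gap at most $(1-\varepsilon)(2k-1)$ has more than $2^{M^{1/11}}$ inequalities (Theorem 3). The capacity may grow as a small power of $n$.
2. **A gap below $k$ needs exponential size.** Gap at most $(1-\varepsilon)k$ requires more than $\exp((\varepsilon/k)^CM)-2$ inequalities (Theorem 2). Hence, for every large fixed $k$, an LP matching the guarantee of ALG.1 has size $2^{\Omega(n)}$.
3. **Cut constraints separate the two cases.** Suppose each request has its origin and destination at the same point. If $n=mk$, the larger of a compact LP bound and the cut bound is within a factor 9 of the optimum. If $n\le mk-k/\varepsilon$, this factor is at least $k/(1+\varepsilon)$ for every LP below the size in item 2 (Theorem 4).

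| Relaxation | Integrality gap | Reference |
|---|---|---|
| RTV LP | $\ge 2k/(k+1)$ | Martínez Mori and Samaranayake (2021) |
| One polynomial-size LP | $\le 2k-1$ | Theorem 1, after Luo and Spieksma (2020) |
| Every LP of size $2^{o(n)}$ | $\ge k-o(1)$ | **Theorem 2** |
| Every LP of size at most $2^{M^{1/11}}$ | $\ge 2k-1-o(1)$ | **Theorem 3** |

Table 1: Integrality gaps for the RSAP, for fixed $k$ and $n\to\infty$.

## Notation

Fix $m,n,k$. Let $(V,E)$ be the complete graph on the vehicles, origins, and destinations, and let $w$ be a metric on $V$. Distinct vertices may have distance zero. We write $[N]=\{1,\dots,N\}$.

By shortcutting, we consider only solutions in which each route is a path through its vehicle and the endpoints of that vehicle's requests. A solution $\sigma$ has edge vector $\chi^\sigma\in\{0,1\}^E$ and cost $w\cdot\chi^\sigma$. The minimum cost is $\mathrm{OPT}(w)$.

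A *relaxation of size $r$* is a polyhedron $Q\subseteq\mathbb R^E\times\mathbb R^d$, for any $d$, given by $r$ inequalities and any number of equations. It must contain a point $(\chi^\sigma,\xi^\sigma)$ for every solution $\sigma$. Let
$$\mathrm{LP}_Q(w)=\inf\{w\cdot x:(x,\xi)\in Q\}.$$
The relaxation has *gap at most $\rho$* if $\mathrm{OPT}(w)\le\rho\,\mathrm{LP}_Q(w)$ for every metric $w$. Forbidding zero distances gives the same notion: add $\zeta>0$ to all edge lengths and let $\zeta\to0$ at each point of $Q$.

We use two standard tools.

**Lemma 1** (Yannakakis 1991; Braun et al. 2015). *If $Q$ has size $r$ and $\mathrm{LP}_Q(w)\ge\eta$ for all $w$ in a family $\mathcal W$, then there are nonnegative functions $a_z,b_z$ with*
$$w\cdot\chi^\sigma-\eta=\sum_{z=0}^r a_z(w)\,b_z(\sigma)\qquad\text{for all }w\in\mathcal W\text{ and all }\sigma.$$

*Proof.* By LP duality, $w\cdot x-\eta$ agrees on $Q$ with a nonnegative constant plus a nonnegative combination of the $r$ slacks. Let $b_0=1$, and let $b_z(\sigma)$ be the $z$-th slack at $(\chi^\sigma,\xi^\sigma)$. □

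**Lemma 2.** *Let $\pi$ be a finite random variable, and let $\beta\in\{0,1\}^d$ be uniform and independent of $\pi$. Let $g_{z,\pi}(\beta)\ge0$ for $0\le z\le r$. Suppose that $\sum_z g_{z,\pi}(\beta)\le K$ always and $\mathbb E\sum_z g_{z,\pi}(\beta)\le H$, where $0<H\le K$. Put*
$$\Delta_j=\mathbb E_\pi\sum_z\big|\mathbb E_\beta[g_{z,\pi}\mid\beta_j=1]-\mathbb E_\beta[g_{z,\pi}\mid\beta_j=0]\big|.$$
*Then $\frac1d\sum_j\Delta_j\le H\sqrt{8\ell/d}$, where $\ell=\ln((r+2)K/H)$.*

*Proof.* For each $(z,\pi)$, choose the signs in $Z_{z,\pi}(\beta)=\sum_j\pm(2\beta_j-1)$ to match the differences above. Then $\sum_j\Delta_j=2\,\mathbb E\sum_z g_{z,\pi}Z_{z,\pi}$. The weights $g/H$ have total mass at most 1, and we put the missing mass on the value 0. For $\theta>0$, Jensen's inequality and $\mathbb E_\beta e^{\theta Z_{z,\pi}}\le e^{\theta^2d/2}$ give
$$\exp\Big(\frac{\theta}{2H}\sum_j\Delta_j\Big)\le1+(r+1)\frac KH e^{\theta^2d/2}\le e^{\ell+\theta^2d/2}.$$
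Take $\theta=\sqrt{2\ell/d}$. □

## A Relaxation with Gap $2k-1$

We first express the transportation bound of Luo and Spieksma (2020) as a relaxation $Q_0$.

For a vehicle $u$, a seat $j\in[k]$, and a request $i$, introduce $y_{uji}\ge0$, subject to $\sum_{u,j}y_{uji}=1$ and $\sum_i y_{uji}\le1$. Introduce also two flows of value $y_{uji}$, one from $u$ to $s_i$ and one from $s_i$ to $t_i$. Write $x=\sum_u x^u$. For each pair $(u,j)$, require that the total load of its $2n$ flows on any edge $e$ be at most $x^u_e$.

This uses $\mathcal O(mkn|E|)$ inequalities. Every solution lifts to $Q_0$ by sending the flows along its routes.

Let $c(u,i)=w(u,s_i)+w(s_i,t_i)$. By the triangle inequality, every point of $Q_0$ satisfies
$$\sum_i y_{uji}\,c(u,i)\le w\cdot x^u\qquad\text{for all }u,j.\tag{1}$$
Charge $2c(u,i)$ for putting request $i$ in seat $j<k$ of $u$, and $c(u,i)$ for seat $k$. By (1), the fractional matching $y$ has charge at most $(2k-1)\,w\cdot x$. Some integral matching of requests to seats has no larger charge. Each vehicle serves its requests in seat order and returns to its start after every occupied seat $j<k$. The charge pays for this walk, which we then shortcut. This proves the following.

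**Theorem 1.** *For all $n\le mk$, the relaxation $Q_0$ has gap at most $2k-1$.*

## Lower Bounds for Cases $n=mk$ and $n<mk$

Fix a relaxation $Q$ of size $r$. We hide a few costly routes among many routes of cost zero. Up to a small error, each term in Lemma 1 then depends on the position of at most one hidden route. The terms can therefore be charged to single routes, like reduced costs in a transportation problem.

### The Construction

**Rows.** The *sites* are the nodes of a star with center $*$, leaves $0,1,2,\dots$, and unit edges. Vehicles and requests are called *items*.

A *placement* puts each item at a site, with both endpoints of a request at the same site. It defines a metric on $V$. The *excess* of a site is its number of requests minus $k$ times its number of vehicles. A *plan* distributes the requests into ordered lists of length at most $k$, one per vehicle. It defines the solution that serves each list one request after another.

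A vehicle with a list of $k$ requests is a *row*. Its *type* is the sequence of sites of the vehicle and the requests. We use the following types, where $i\ge1$ for $D_i$ and $Y_i$.

| Name | Type | Cost |
|---|---|---|
| $O_i$ | $(i;\,i,\dots,i)$ | 0 |
| $D_i$ | $(0;\,0,\dots,0,i)$ | 2 |
| $Y_i$ | $(i;\,0,\dots,0)$ | 2 |
| $X_i$ | $(*;\,i,\dots,i)$ | 1 |

Rows of type $O_0$ are *blank*, and rows of type $D_i$ or $Y_i$ are *faulty*. A *bundle* consists of one row $Y_i$ and $k$ rows $D_i$. It costs $2(k+1)$ and contributes zero excess to every site.

A *twist* of rows $e_0,\dots,e_k$ changes the plan. For each $j\in[k]$, it exchanges the $j$-th request of $e_0$ with the last request of $e_j$. Twisting a bundle, with $e_0$ its row $Y_i$, produces one row $O_i$ and $k$ blank rows.

**Parameters.** The construction takes integers $N\ge1$, $v\ge0$, $\tau$, and $F\ge4$, and a tolerance $0<\gamma\le F$. Set
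$$J=\Big\lceil\frac{10kF^2}{\gamma}\Big\rceil,\qquad \delta=\frac1{J^3F},\qquad P=\Big\lceil\frac{8\ln(r+2)}{\delta^2}\Big\rceil,$$
$$M_0=F+2(k+1)J+(N+k+1)P.$$
Note that $J\ge F$ and $2\delta F\le\gamma/F$. We require $M_0\le M$.

Declare $M_0$ vehicles and $kM_0$ requests *active*. The other items are *passive*. They receive a fixed placement and a fixed plan of cost zero, specified in each application. The active items form three parts:

- The *core* has the items of $F+2(k+1)J$ rows.
- For each $i\in[N]$ there are $P$ *padding rows* with a fixed plan. Each has a bit that places the whole row at leaf $0$ or at leaf $i$.
- There are $P$ *padding blocks* of $k+1$ rows, all placed at leaf $0$. Each has a bit that selects either a fixed plan or its twist.

The padding always has cost zero and contributes zero excess.

A placement $p$ of the core is *admissible* if it uses only the sites $*,0,\dots,N$, puts $v$ vehicles and no request at $*$, and gives every leaf in $[N]$ excess $\tau$. A *state* $(p,q)$ consists of an admissible $p$ and a plan $q$ of the core.

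**Averaging.** Let $\pi$ be a uniformly random relabeling of the active vehicles and of the active requests. Let $\mathcal W$ contain all metrics obtained from an admissible $p$, any padding bits, and any relabeling. Assume that
$$\mathrm{LP}_Q(w)\ge\eta\ge0\qquad\text{for all }w\in\mathcal W,$$
and apply Lemma 1. Our goal is to bound $\eta$ from above.

Let $a_{z,\pi}(p)$ be the average of $a_z$ over the bits of the padding rows, where the full placement is relabeled by $\pi$. Let $b_{z,\pi}(q)$ be the average of $b_z$ over the bits of the padding blocks, where the full plan is relabeled by $\pi$. For every $\pi$ and every state,
$$\sum_z a_{z,\pi}(p)\,b_{z,\pi}(q)=\mathrm{cost}(p,q)-\eta=:\mathrm{sl}(p,q).\tag{2}$$
We drop the subscripts and write $\int$ for $\mathbb E_\pi\sum_z$. An integral of any expression in $a$ and $b$ is unchanged if one relabeling of the core is applied to all its arguments. We refer to this as *symmetry*.

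**Lemma 3.** *Let $(p,q)$ be a state.*

*(a) If $p'$ arises by moving one blank row to a leaf $i\in[N]$, then $\int|a(p)-a(p')|\,b(q)\le\delta\,\mathrm{sl}(p,q)$.*

*(b) If $q'$ arises by twisting $k+1$ blank rows, then $\int a(p)\,|b(q)-b(q')|\le\delta\,\mathrm{sl}(p,q)$.*

*Proof.* Neither change affects the cost, so both claims are trivial if $\mathrm{sl}(p,q)=0$.

(a) Treat the choice between $p$ and $p'$ as bit 0, alongside the $P$ bits of the padding rows for leaf $i$. Let $g_{z,\pi}$ be the product $a_zb_z$ as a function of these $P+1$ bits, averaged over all other padding bits. Its sum over $z$ always equals $\mathrm{sl}(p,q)$. Lemma 2 with $H=K=\mathrm{sl}(p,q)$ bounds the average of $\Delta_0,\dots,\Delta_P$ by $\delta\,\mathrm{sl}(p,q)$.

The relabeling that exchanges the chosen core row with the $j$-th of these padding rows fixes the plan and exchanges bits $0$ and $j$. Since $\pi$ is uniform, $\Delta_j=\Delta_0$ for all $j$. Finally, $\Delta_0$ is the integral in (a).

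(b) Treat the choice between $q$ and $q'$ as bit 0, alongside the bits of the padding blocks. Exchanging the chosen rows of $q$ with the untwisted rows of block $j$ fixes the placement and exchanges bits $0$ and $j$. The same argument applies. □

It is convenient to turn products into sets. Give the tuples $(z,\pi,\theta,\theta')$ with $\theta,\theta'>0$ the measure $\mu$ that is counting in $z$, uniform in $\pi$, and Lebesgue in $\theta,\theta'$. Let
$$R(p,q)=\{(z,\pi,\theta,\theta'):\theta<a_{z,\pi}(p),\ \theta'<b_{z,\pi}(q)\}.$$
By (2), $\mu(R(p,q))=\mathrm{sl}(p,q)$. The integrals in Lemma 3 are the measures of the symmetric differences of the corresponding sets. Moreover,
$$R(p,q)\cap R(p',q')\subseteq R(p,q').\tag{3}$$
When the plan $q$ is fixed, we write $R(p)$ and $\mathrm{sl}(p)$.

**Lemma 4.** *Let $(p,q)$ be a state, and let $p^+$ arise from $p$ by turning a set $I$ of $k+1$ blank rows into a bundle.*

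*(a) We have $\mu(R(p)\setminus R(p^+))\le2\delta\,\mathrm{sl}(p)$.*

*(b) If $p'$ is admissible and leaves $I$ blank, then*
$$\mu\big((R(p^+)\cap R(p'))\setminus R(p)\big)\le\delta\,(\mathrm{sl}(p)+\mathrm{sl}(p')).$$

*Proof.* Let $q'$ be the plan obtained by twisting the bundle. With respect to $q'$, the placement $p^+$ arises from $p$ by moving one blank row to a leaf. By Lemma 3(a), the sets $R(p,q')$ and $R(p^+,q')$ differ in measure at most $\delta\,\mathrm{sl}(p)$. Discard their symmetric difference.

(a) By Lemma 3(b), all of $R(p,q)$ except measure $\delta\,\mathrm{sl}(p)$ lies in $R(p,q')$. Such a point lies in $R(p^+,q')$, and hence in $R(p^+,q)$ by (3).

(b) By Lemma 3(b), all of $R(p^+,q)\cap R(p',q)$ except measure $\delta\,\mathrm{sl}(p')$ lies in $R(p',q')$. By (3), such a point lies in $R(p^+,q')$, and so in $R(p,q')$. By (3) again, it lies in $R(p,q)$. □

**Weights.** Call a state *light* if it costs at most $F$ and each of its nonblank rows has type $D_i$, $Y_i$, or $X_i$. A light state has $\mathrm{sl}\le F$, at most $F$ faulty rows, and at least $2(k+1)J$ blank rows.

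For a faulty row $e$ and a blank row $g$, let $p^{eg}$ be the placement in which $e$ and $g$ have exchanged their types. The *weight* of $e$ is
$$\varphi(e)=\mu\big(R(p)\setminus R(p^{eg})\big)=\int\big(a(p)-a(p^{eg})\big)_+\,b(q),\tag{4}$$
where $(\cdot)_+$ denotes the positive part. By symmetry, $\varphi(e)$ depends only on the type of $e$ and on the multiset of row types in the state.

**Lemma 5.** *In a light state that contains a bundle for leaf $i$,*
$$k\,\varphi(D_i)+\varphi(Y_i)\ge2(k+1)-\gamma/F.$$

*Proof.* Move the bundle to $k+1$ blank rows, one row at a time, and call the result $p'$. The multiset of types never changes, so
$$\mu(R(p)\setminus R(p'))\le k\,\varphi(D_i)+\varphi(Y_i).$$
Let $p^-$ be $p$ with the bundle made blank. Lemma 4(b), applied to $p^-$, $p$, and $p'$, gives
$$\mu(R(p)\cap R(p'))\le\mathrm{sl}(p^-)+2\delta F\le\mathrm{sl}(p)-2(k+1)+\gamma/F.$$
The two left-hand sides add up to $\mathrm{sl}(p)$. □

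**Lemma 6.** *In a light state $(p,q)$, the faulty rows have total weight at most $\mathrm{sl}(p)+\gamma$.*

*Proof.* Fix a blank row $g$, and let $K_e=R(p)\setminus R(p^{eg})$ for each faulty row $e$. These are subsets of $R(p)$, so Bonferroni's inequality gives
$$\sum_e\varphi(e)\le\mathrm{sl}(p)+\sum_{\{e,e'\}}\mu(K_e\cap K_{e'}).$$
There are at most $F^2/2$ pairs. By the choice of $J$, it suffices to fix $e\ne e'$ and prove that $\kappa:=\mu(K_e\cap K_{e'})\le15k/J$.

Choose disjoint sets $I,I'$ of $J$ blank rows each, not containing $g$. For distinct blank rows $f,f'$, let $p_{ff'}$ arise from $p$ by moving the type of $e$ to $f$ and the type of $e'$ to $f'$. For $(f,f')\in I\times I'$, put
$$L_{ff'}=R(p_{ff'})\setminus\big(R(p_{gf'})\cup R(p_{fg})\big).$$
By symmetry, each of these $J^2$ sets has measure $\kappa$.

*The sets are almost disjoint.* Take distinct pairs $(f,f')$ and $(\bar f,\bar f')$. Suppose $f\ne\bar f$; the other case is symmetric. Form $p^+$ from $p_{ff'}$ by adding a bundle in which $g$ has the type of $e$. Its other $k$ rows are blank rows of $p$ outside $I\cup I'$.

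The same $p^+$ arises from $p_{gf'}$ by adding a bundle on $f$ and those $k$ rows. All rows of this second bundle are blank in $p_{\bar f\bar f'}$. By the two parts of Lemma 4, all of $R(p_{ff'})\cap R(p_{\bar f\bar f'})$ except measure $4\delta F$ lies in $R(p_{gf'})$. Hence
$$\mu(L_{ff'}\cap L_{\bar f\bar f'})\le4\delta F.$$

*The sets almost fit into one set of measure $\mathcal O(kJ)$.* Define $\hat p$ from $p$ as follows. Make $e$ and $e'$ blank. Give all rows of $I$ the type of $e$, and all rows of $I'$ the type of $e'$. On further blank rows, add $J-1$ sets of $k$ rows that each complete the type of $e$ to a bundle, and $J-1$ such sets for $e'$. There are enough blank rows for all these choices.

The placement $\hat p$ arises from every $p_{ff'}$ by adding $2(J-1)$ bundles. All placements along the way have
$$\mathrm{sl}\le F+4(k+1)J\le B:=7kJ.$$
Lemma 4(a) therefore gives $\mu(L_{ff'}\setminus R(\hat p))\le4J\delta B$.

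Now apply Bonferroni's inequality to the sets $L_{ff'}\cap R(\hat p)$:
$$B\ge J^2(\kappa-4J\delta B)-2J^4\delta F.$$
Since $\delta=1/(J^3F)$ and $F\ge4$, this yields
$$\kappa\le\frac{7k}J+\frac{28k}{JF}+\frac2J\le\frac{15k}J.\qquad\square$$

### The First Lower Bound

Take
$$N=k,\qquad v=0,\qquad\tau=-1,\qquad F=k(4k+2),\qquad\gamma=\varepsilon.$$
Let $d=\min\{mk-n,\lceil k/\varepsilon\rceil\}$. Then $M_0+d\le(k/\varepsilon)^C\ln(r+2)$. Thus $M_0+d\le M$ whenever
$$\ln(r+2)\le(\varepsilon/k)^CM.\tag{5}$$

Put one passive vehicle and $k-1$ passive requests at each of the leaves $k+1,\dots,k+d$. Put all other passive items at one *remote* site, attached to the center by an edge of length $2k$. Since $d\le mk-n$, the remote site has enough seats, so the passive items have a plan of cost zero. In every instance of $\mathcal W$, leaf $0$ has excess $k$, and each of the leaves $1,\dots,k+d$ has excess $-1$.

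**Lemma 7.** *Assume (5). Every $w\in\mathcal W$ has $\mathrm{OPT}(w)\ge2k$, and some $w\in\mathcal W$ has $\mathrm{LP}_Q(w)\le2(1+\varepsilon)$.*

*Proof.* A solution that travels to or from the remote site costs at least $2k$. In any other solution, let $Z$ be the set of nonzero leaves whose vehicles do not all stay in place. The requests at $Z\cup\{0\}$ are served by vehicles that start in $Z\cup\{0\}$. Hence the total excess $k-|Z|$ of these leaves is at most 0, and the cost is at least $2|Z|\ge2k$.

Let $\eta=\min_{w\in\mathcal W}\mathrm{LP}_Q(w)$. We may assume $\eta\ge0$. Consider a state with $2k-1$ rows $D_i$ and two rows $Y_i$ for each $i\in[k]$, and all other rows blank. It is admissible and costs $F$, so it is light. By Lemma 5, the rows for leaf $i$ have total weight at least
$$\Big(2-\frac1k\Big)\big(k\varphi(D_i)+\varphi(Y_i)\big)\ge4k+2-\frac2k-\frac{2\varepsilon}F.$$
The sum over $i$ is at least $F-2-\varepsilon$. By Lemma 6, it is at most $F-\eta+\varepsilon$. Thus $\eta\le2+2\varepsilon$. □

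Since $k/(1+\varepsilon)>(1-\varepsilon)k$, Lemma 7 gives our first lower bound.

**Theorem 2.** *For all $n\le mk$, every relaxation of the RSAP with gap at most $(1-\varepsilon)k$ has size greater than $\exp((\varepsilon/k)^CM)-2$.*

**Remark 1.** For fixed $k$ and $n=mk$, the order $2^{\Theta(n)}$ is optimal. Form an acyclic graph whose nodes record a number $j$ and the set of requests served by the first $j$ vehicles. Its arcs are the possible routes of the next vehicle. The unit flows from $(0,\emptyset)$ to $(m,[n])$ form an exact relaxation of size $2^{\mathcal O(n)}$.

### The Second Lower Bound

To reach $2k-1$, we give each of $N$ leaves excess 1 and put slightly more than $N/k$ vehicles at the center. A fractional solution sends $1/k$ of a vehicle to each leaf. An integral solution must enter most leaves from another leaf, at cost 2.

We cannot add padding at the center, because its vehicles could enter leaves at cost 1. So the rows $X_i$ cannot be hidden in the way the faulty rows were, and they need a separate argument (Lemma 10).

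Assume $M\ge(k/\varepsilon)^C$ and $r\le2^t$, where $t=M^{1/11}$. Take
$$L=\lceil10/\varepsilon\rceil,\qquad h=\lceil10^5k^2L^2t\rceil,$$
$$N=kLh,\qquad v=(L+2)h,\qquad\tau=1,\qquad F=6kN,\qquad\gamma=h.$$
Put all passive items at leaf $0$.

For large $C$ we have $\ln(r+2)\le t$. Each of $N,F,J$ is at most $(k/\varepsilon)^{\mathcal O(1)}t$. Hence $P\le(k/\varepsilon)^{\mathcal O(1)}t^9$, and
$$M_0\le(k/\varepsilon)^{\mathcal O(1)}t^{10}\le M.$$
In particular $F<M$, so $\ln(F+1)\le t$. Consequently,
$$\lambda:=\sqrt{\frac{8\ln((r+2)(F+1))}{h}}\le\frac1{49kL}.\tag{6}$$

**Lemma 8.** *Every $w\in\mathcal W$ has $\mathrm{OPT}(w)\ge(2k-1)(L-1)h$.*

*Proof.* Every leaf in $[N]$ has positive excess, so some route edge enters it. Such an edge has length 2 unless it starts at the center. The center holds no request, so at most $v$ route edges start there. Thus
$$\mathrm{OPT}(w)\ge2N-v=((2k-1)L-2)h\ge(2k-1)(L-1)h.\qquad\square$$

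For $W\subseteq[N]$ with $|W|\le v$, a *$W$-state* has the following nonblank rows:

- for every $i\in[N]$, $k+1$ rows $D_i$ and one row $Y_i$;
- for every $i\in W$, one row $X_i$ and a second row $Y_i$;
- $v-|W|$ rows $X_0$.

It is admissible and costs $v+2(k+2)N+2|W|\le F$, so it is light. Let $\varphi_i(W)$ be the weight of a row $Y_i$ in a $W$-state.

**Lemma 9.** *For every such $W$, we have $\sum_i\varphi_i(W)\le2F$ and*
$$\eta\le v+2\Big(|W|-\frac Nk\Big)+2\gamma+\sum_{i\in[N]}\Big(\frac1k-\mathbf 1_{i\in W}\Big)\varphi_i(W).$$

*Proof.* The first claim follows from Lemma 6. For the second, multiply the inequality of Lemma 5 by $1+1/k$. This shows that the faulty rows for leaf $i$ have total weight at least
$$2(k+2)+\frac2k+\Big(\mathbf 1_{i\in W}-\frac1k\Big)\varphi_i(W)-\frac{2\gamma}F.$$
By Lemma 6, the sum over $i$ is at most $v+2(k+2)N+2|W|-\eta+\gamma$. Rearrange, using $2N\le F$. □

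When $|W|$ is close to $N/k$, the last sum in Lemma 9 is large only if the weights $\varphi_i(W)$ tend to be smaller inside $W$ than outside. To arrange this, the factorization would have to detect whether one of many center vehicles goes to leaf $i$. We rule this out with a two-bit gadget, in the spirit of the reduction from set disjointness to matching by Raz and Wigderson (1992).

**Lemma 10.** *If $|W|\le v-h$ and $i\in[N]\setminus W$, then*
$$\varphi_i(W\cup\{i\})\ge\varphi_i(W)-\gamma/F-\lambda\,(\varphi_i(W)+1).$$

*Proof.* Fix a $W$-state $(p,q)$, and let $e$ be its row $Y_i$. Choose rows $f_1,\dots,f_h$ of type $X_0$ and blank rows $g,g_1,\dots,g_h$. For $\beta\in\{0,1\}^h$, let $q_\beta$ arise from $q$ by exchanging the request lists of $f_j$ and $g_j$ whenever $\beta_j=1$.

All these requests are at leaf $0$, so every $(p,q_\beta)$ is a $W$-state. Put $A=(a(p)-a(p^{eg}))_+$. By (4),
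$$\int A\,b(q_\beta)=\varphi_i(W)\qquad\text{for all }\beta.\tag{7}$$

Let $p_j$ arise from $p$ by moving the row $g_j$ of $q$ to leaf $i$, and put $A_j=(a(p_j)-a(p_j^{eg}))_+$. If $\beta_j=0$, then $g_j$ is a blank row of both $(p,q_\beta)$ and $(p^{eg},q_\beta)$. Two applications of Lemma 3(a) give
$$\int|A-A_j|\,b(q_\beta)\le2\delta F\le\gamma/F\qquad\text{if }\beta_j=0.\tag{8}$$

If $\beta_j=1$, consider the state $(p_j,q_\beta)$. The center vehicle of $f_j$ now serves $k$ requests at leaf $i$. The vehicle of $g_j$ starts at leaf $i$ and serves $k$ requests at leaf $0$. These rows have types $X_i$ and $Y_i$, so this is a $(W\cup\{i\})$-state. Hence
$$\int A_j\,b(q_\beta)=\varphi_i(W\cup\{i\})\qquad\text{if }\beta_j=1.\tag{9}$$

Let $b_j^0$ and $b_j^1$ be the averages of $b(q_\beta)$ given $\beta_j=0$ and given $\beta_j=1$. All quantities are nonnegative, so
$$A_jb_j^1\ge\min\{A,A_j\}\min\{b_j^0,b_j^1\}\ge Ab_j^0-|A-A_j|\,b_j^0-A\,|b_j^1-b_j^0|.$$
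Integrating and using (7)–(9), we obtain for every $j$
$$\varphi_i(W\cup\{i\})\ge\varphi_i(W)-\gamma/F-\int A\,|b_j^1-b_j^0|.$$

Apply Lemma 2 to the functions $\beta\mapsto A\,b(q_\beta)$. By (2), (7), and $A\le a(p)$, we may take $K=F+1$ and $H=\varphi_i(W)+1$. The last integral therefore has average at most $\lambda(\varphi_i(W)+1)$ over $j$. □

**Lemma 11.** *We have $\eta\le(L+9)h$.*

*Proof.* For $Lh\le j\le(L+1)h$, let $W$ be a uniformly random $j$-subset of $[N]$. Let $\mathrm{in}_j$ and $\mathrm{out}_j$ be the expectations of $\varphi_i(W)$ for a uniform $i\in W$ and a uniform $i\notin W$, respectively. Since $N/k\le j\le3N/4$, Lemma 9 gives $\mathrm{in}_j\le12k^2$ and $\mathrm{out}_j\le48k$.

If $i$ is uniform outside $W$, then $W\cup\{i\}$ is a uniform $(j+1)$-subset, and $i$ is uniform in it. By Lemma 10, (6), and $\gamma/F\le1/L$,
$$\mathrm{out}_j\le\mathrm{in}_{j+1}+2/L\qquad\text{for }Lh\le j<(L+1)h.$$
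Subtract $\mathrm{in}_j$ and average over these $h$ values of $j$. The sum telescopes, so some $j$ satisfies
$$\mathrm{out}_j-\mathrm{in}_j\le12k^2/h+2/L\le3/L.$$
For this $j$, take expectations in Lemma 9 and use $j\ge N/k=Lh$:
$$\begin{aligned}\eta&\le(L+6)h+\frac{N-j}k\,\mathrm{out}_j-\Big(1-\frac1k\Big)j\,\mathrm{in}_j\\&\le(L+6)h+\Big(1-\frac1k\Big)Lh\,(\mathrm{out}_j-\mathrm{in}_j)\le(L+9)h.\qquad\square\end{aligned}$$

Suppose that $Q$ has gap at most $\rho$. By Lemma 8, we may take $\eta=(2k-1)(L-1)h/\rho$. Lemma 11 then gives
$$\rho\ge(2k-1)\frac{L-1}{L+9}>(1-\varepsilon)(2k-1).$$
This proves our main result.

**Theorem 3.** *Let $n\le mk$ and $M\ge(k/\varepsilon)^C$. Every relaxation of the RSAP with gap at most $(1-\varepsilon)(2k-1)$ has size greater than $2^{M^{1/11}}$. This holds even if the gap is required only on unit stars in which every request has its origin and destination at the same site.*

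**Remark 2.** For fixed $k$ and $n=mk$, the RTV LP becomes a polynomial-size relaxation in our sense once each trip variable is split among the possible routes. Applying $\ell$ rounds of the Sherali–Adams hierarchy gives size $n^{\mathcal O(\ell)}$. Its gap is therefore at least $2k-1-o(1)$ even after $m^{1/12}$ rounds.

## A Lower Bound with Cuts for Case $n<mk$

ALG.1 and ALG.2 avoid the preceding bounds by using cut constraints. We now show that the cut bound loses its strength when there are enough empty seats.

For $A\subseteq V$, let $\partial A$ be the set of edges with exactly one end in $A$. Let $\mathrm{cr}(A)$ be the minimum number of edges of $\partial A$ in any solution. Define
$$\mathrm{CUT}(w)=\min\{w\cdot x:\ x\ge0,\ x(\partial A)\ge\mathrm{cr}(A)\text{ for all }A\subseteq V\}.$$
This LP contains the strongest valid lower bound on every cut, so it includes all rounded capacity inequalities. Clearly $\mathrm{CUT}(w)\le\mathrm{OPT}(w)$.

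The next lemma is the grouping and matching argument of Zhao, Xiao, and Su (2026), stated in terms of LP values.

**Lemma 12.** *If $n=mk$ and $w(s_i,t_i)=0$ for all $i$, then $\mathrm{OPT}(w)\le8\,\mathrm{CUT}(w)+\mathrm{LP}_{Q_0}(w)$.*

*Proof.* Let $f(A)=1$ if the number of origins in $A$ is not divisible by $k$, and $f(A)=0$ otherwise. Every vehicle is full, so $f\le\mathrm{cr}$. The function $f$ is *proper*: it is symmetric, $f(V)=0$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$.

For a proper $f$, Goemans and Williamson (1995) construct a forest whose components all have $f=0$ and whose weight is at most
$$2\min\{w\cdot x:x\ge0,\ x(\partial A)\ge f(A)\text{ for all }A\}.$$
Doubling, shortcutting, and splitting its trees partitions the origins into $m$ paths with $k$ vertices each. Their total weight is at most $4\,\mathrm{CUT}(w)$.

For a vehicle $u$ and such a path $\Pi$, let the pair cost $\min_{s_i\in\Pi}c(u,i)$. Give it the value $\frac1k\sum_j\sum_{s_i\in\Pi}y_{uji}$, using an optimal point of $Q_0$. This is a fractional perfect matching, and by (1) it costs at most $\mathrm{LP}_{Q_0}(w)$. Take an integral perfect matching of no larger cost. Each vehicle drives to the nearest vertex of its path and traverses each edge of the path at most twice. □

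**Lemma 13.** *If $n\le mk-k/\varepsilon$, every instance in Lemma 7 has $\mathrm{CUT}(w)\le2(1+\varepsilon)$.*

*Proof.* Here $d=\lceil k/\varepsilon\rceil$. Give a sufficiently large value to every edge of length zero. This satisfies all cuts that split a site. For each of the leaves $1,\dots,k+d$, give value $1/(d+1)$ to one edge between that leaf and leaf $0$. The total cost is $2(k+d)/(d+1)\le2(1+\varepsilon)$.

Consider a cut that splits no site, and let $A$ be the side containing leaf $0$. The other side has enough seats for its own requests. If $A$ contains at least $k$ of the leaves $1,\dots,k+d$, then $A$ also has enough seats, and $\mathrm{cr}(A)=0$.

Otherwise at least $d+1$ of these leaves lie outside $A$, so $x(\partial A)\ge1$. The excess of $A$ is at most $k$. If it is positive, the other side has at least that many free seats and can leave that many free in one vehicle. That vehicle crosses the cut once. Hence $\mathrm{cr}(A)\le1$. □

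Combining Lemmas 7, 12, and 13 separates the two cases.

**Theorem 4.** *Consider metrics with $w(s_i,t_i)=0$ for all $i$.*

*(a) If $n=mk$, then $\mathrm{OPT}(w)\le9\max\{\mathrm{LP}_{Q_0}(w),\mathrm{CUT}(w)\}$ for every such $w$.*

*(b) If $n\le mk-k/\varepsilon$ and $Q$ has size at most $\exp((\varepsilon/k)^CM)-2$, then some such $w$ has $\mathrm{OPT}(w)>0$ and*
$$\mathrm{OPT}(w)\ge\frac{k}{1+\varepsilon}\max\{\mathrm{LP}_Q(w),\mathrm{CUT}(w)\}.$$

## Conclusion and Discussion

For every fixed $k\ge2$, the best integrality gap of a polynomial-size relaxation of the RSAP with metric-independent constraints is exactly $2k-1$. Neither the $\mathcal O(\sqrt k)$ guarantee of Zhao, Xiao, and Su nor the ratios 2.5 and 2 for $k=2$ can be proved against such a relaxation. For $n=mk$, the cut bound resolves our hard instances up to a constant. With enough empty seats, an analysis that charges only to a small LP and to the cut bound cannot give ratio $o(k)$.

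These are lower bounds on relaxations, and they do not imply computational hardness. They do not cover constraints chosen after inspecting the distances. Theorem 4 also treats the two bounds separately, rather than imposing the cuts on the variables of $Q$.

Two questions remain. We have not optimized the exponent $1/11$, and we do not know the size needed for gaps between $k$ and $2k-1$. We also do not know whether $2k-1$ is the limit of small semidefinite relaxations.
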